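\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{theorem*}{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lexp}{L_{\exp}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Simplifying and Sharpening the Landscape Analysis of\\ Noise-Contrastive Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation (NCE) fits an unnormalized model by classifying data against noise, and its loss becomes flat when the two are far apart.
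Liu, Rosenfeld, Ravikumar and Risteski showed that, for exponential families, normalized gradient descent on an exponential variant of the loss (eNCE) still reaches accuracy $\delta$ in $4e^2\kappa^3D^2/\delta^2$ steps. Here $D$ is the initial distance and $\kappa$ is the ratio of the upper and lower bounds on the Fisher matrix.
We give a self-contained, one-page proof of this theorem.
Up to a constant factor, the eNCE loss is the expectation of a hyperbolic cosine, and so it can be squeezed between two hyperbolic cosines of the distance to the optimum.
This replaces the whole Hessian analysis and improves the bound to $\kappa D^2/\delta^2$.
Like the original proof, ours uses the Fisher bounds on a ball around the midpoint of the data and noise parameters, and we show that this cannot be avoided.
The same change of measure gives a short proof of the accompanying exponential lower bounds for ordinary NCE.
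\end{abstract}

\section{Introduction}

Noise-contrastive estimation \citep{NCE10,NCE12} learns a distribution $P_*$ by training a classifier to tell its samples from those of a known noise distribution $Q$. The normalizing constant is learned as one more parameter, so it never has to be computed. The method works poorly when $Q$ is far from $P_*$ \citep{TRE}.

\citet{LRRR} traced this difficulty to the optimization landscape. They showed that gradient descent with standard step sizes needs exponentially many steps even for two univariate Gaussians. Their main theorem supplies a remedy: for exponential families, normalized gradient descent (NGD) on an exponential loss, which they call eNCE, converges at a polynomial rate.

Their proof of that theorem has four stages. The first computes the Hessian and bounds its condition number at the optimum. The second compares nearby Hessians with that one, by splitting the sample space according to a sign and estimating ratios of partition functions. The third converts the Hessian bounds into a comparison of level sets by Taylor expansion. The fourth is the classical distance recursion for NGD.

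In this paper we replace the first three stages by one lemma about a function of one real variable. The lemma bounds the values of the loss directly, and values are all that the recursion needs. The Lipschitz estimate for the log partition function drops out of the argument, and the rate improves by a factor of $4e^2\kappa^2$.

\subsection{Related Work}

The closest work is \citet{LRRR}, whose results we cite by their numbers in the October 2021 arXiv version. We know of no other proof of their eNCE theorem. \citet{Yu} build on their framework to obtain a rate, again cubic in $\kappa$, for NCE with a heavily weighted noise term. Statistical questions, which we do not consider, are treated by \citet{Lee} and \citet{Ryu}.

Our ingredients have earlier sources. \citet{LRRR} already express the eNCE Hessian through the midpoint distribution, and a symmetric pair of exponentials appears in their Appendix~B. The analysis of NGD goes back to \citet{Shor} and \citet{Nesterov}. Our Lemma~\ref{lem:ngd} follows the version in \citet{HLS}, as does the recursion of Liu et al., and \citet{Grimmer} emphasizes that this analysis needs only a growth bound on function values. Controlling a moment generating function through the second moments of its tilts is familiar from proofs of Hoeffding's lemma, and we finish with Sturm's Wronskian comparison. Our contribution is to apply these tools to the loss itself, which gives the two-sided bound of Lemma~\ref{lem:cosh}.

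\section{Preliminaries}
\label{sec:setup}

\paragraph{Exponential family.}
Fix a base measure, against which all integrals are taken, and a sufficient statistic $\tilde T$ with values in $\R^d$. Let $Z(\theta)=\int\exp(\theta^\top\tilde T)$. When this is finite, $P_\theta$ is the distribution with density $\exp(\theta^\top\tilde T)/Z(\theta)$, and $\E_\theta$ is its expectation. Put $T=[\tilde T,-1]$. An extended parameter $\tau\in\R^{d+1}$ defines the unnormalized density $p_\tau=\exp(\tau^\top T)$. The data and noise distributions are $P_*=P_{\theta_*}$ and $Q=P_{\theta_q}$. Their densities $p_*$ and $q$ correspond to $\tau_*=[\theta_*,\log Z(\theta_*)]$ and $\tau_q=[\theta_q,\log Z(\theta_q)]$. All norms are Euclidean.

\paragraph{The two objectives.}
We work with population losses throughout.
\begin{definition}[NCE and eNCE losses]
With $p=p_\tau$,
\[
L(\tau)=\frac12\int p_*\log\frac{p+q}{p}+\frac12\int q\log\frac{p+q}{q},
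\qquad
\Lexp(\tau)=\frac12\int p_*\sqrt{\frac qp}+\frac12\int q\sqrt{\frac pq}.
\]
\end{definition}

\paragraph{The midpoint distribution.}
Let $m=(\theta_*+\theta_q)/2$ and $B=\int\sqrt{p_*q}\in(0,1]$. The function $\sqrt{p_*q}$ is proportional to $\exp(m^\top\tilde T)$, so it is $B$ times the density of $P_m$. At $\tau=\tau_*+u$ we have $p=p_*e^{u^\top T}$, and the two integrands of $\Lexp$ become $\sqrt{p_*q}\,e^{\mp u^\top T/2}$. Therefore
\begin{equation}\label{eq:cosh}
\Lexp(\tau_*+u)=B\,\E_m\cosh\big(u^\top T/2\big).
\end{equation}
In particular, $\Lexp$ is convex. We need one assumption.

\begin{assumption}[Fisher bounds at radius $r>0$]\label{ass:fisher}
There are constants $0<\lmin\le\lmax$ such that, whenever $\|\theta-m\|\le r$, we have $Z(\theta)<\infty$ and
\[
\lmin I\preceq\E_\theta[TT^\top]\preceq\lmax I.
\]
We write $\kappa=\lmax/\lmin$.
\end{assumption}

\paragraph{Relation to the original assumptions.}
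\citet{LRRR} impose these Fisher bounds on a convex set $\Theta$ containing $\theta_*$ and $\theta_q$. They also assume that $\|\theta\|\le\omega$ on $\Theta$ and that $\log Z$ is $\beta_Z$-Lipschitz there. Their Appendix~B applies the Fisher bounds at every parameter within $1/(2\beta_Z)$ of $m$, and so tacitly treats this ball as part of $\Theta$. Thus \emph{their setting includes Assumption~\ref{ass:fisher} with $r=1/(2\beta_Z)$}. We make the radius explicit because the theorem is false if $\Theta$ may be arbitrarily thin around $m$; see Appendix~\ref{app:radius}.

\section{Overview of results}

\paragraph{Polynomial rate for eNCE:}
The result we set out to reprove is the following.

\begin{theorem*}[{\citealp[Theorem 6.1]{LRRR}}]
In the setting just described, let $0<\delta\le1/\beta_Z$. From any initialization $\tau_0$, NGD on $\Lexp$ with a suitable constant step size satisfies $\|\tau_t-\tau_*\|\le\delta$ for some
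$t\le4e^2\kappa^3\|\tau_0-\tau_*\|^2/\delta^2$.
\end{theorem*}

Theorem~\ref{thm:main} proves this with $\kappa$ in place of $4e^2\kappa^3$. The idea is that $\Lexp(\tau_*+u)/B$ lies above $\cosh(\sqrt{\lmin}\|u\|/2)$ everywhere, and below $\cosh(\sqrt{\lmax}\|u\|/2)$ near the optimum. Every point within $\delta/\sqrt\kappa$ of $\tau_*$ therefore has a smaller loss than every point farther than $\delta$, and this forces NGD to make progress. The complete proof consists of identity~\eqref{eq:cosh} and Sections~\ref{sec:ngd} and~\ref{sec:ence}.

\paragraph{Exponential lower bound for NCE:}
Under the same change of measure, the gradient of the ordinary NCE loss is bounded by $B$ times an expectation involving a hyperbolic sine. For well-separated Gaussians $B$ is exponentially small. Section~\ref{sec:flat} deduces the lower bounds of Liu et al.\ from this, without the case analysis of Gaussian tails in their Appendix~D. That section is not used later.

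\section{Flatness of NCE through the midpoint distribution}
\label{sec:flat}

Take the unit-variance Gaussian family, so that $T(x)=[x,-1]$, with $Q=\mathcal N(0,1)$, $P_*=\mathcal N(R,1)$ and $R\ge2$. Then $P_m=\mathcal N(R/2,1)$ and $B=e^{-R^2/8}$.

\begin{lemma}[Size of the gradient]\label{lem:grad}
We have $\|\nabla L(\tau)\|\le R$ for all $\tau$, and $\|\nabla L(\tau)\|\le Re^{-R^2/10}$ when $\|\tau-\tau_*\|\le R/20$.
\end{lemma}

\begin{theorem}[Lower bound for small-step methods]\label{thm:lower}
Suppose $\tau_0=\tau_q$ and $\|\tau_{t+1}-\tau_t\|\le\frac1{60}\|\nabla L(\tau_t)\|$ for all $t$. If $\|\tau_N-\tau_*\|\le R/60$, then $N\ge e^{R^2/10}$.
\end{theorem}

\begin{proof}
Since $\|\tau_0-\tau_*\|\ge R$, there is a last $s<N$ with $\|\tau_s-\tau_*\|>R/20$. By Lemma~\ref{lem:grad}, the step from $\tau_s$ has length at most $R/60$, and each later step up to time $N$ has length at most $(R/60)e^{-R^2/10}$. Hence
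\[
\frac R{20}-\frac R{60}\le\|\tau_N-\tau_s\|\le\frac R{60}\big(1+Ne^{-R^2/10}\big).\qedhere
\]
\end{proof}

For large $R$ this covers gradient descent with step size $o(1)$, which is Theorem~4.1 of \citet{LRRR}. Their Theorem~4.2 concerns Newton steps $\eta(\nabla^2L)^{-1}\nabla L$ with $\eta=O(\lambda_\rho/\lambda_M)$, where, as in their proof, $\lambda_\rho I\preceq\nabla^2L\preceq\lambda_MI$ at the iterates. Such a step has length $O(1/\lambda_M)\|\nabla L\|$. Since $\nabla^2L(\tau_q)=\frac18\int(p_*+q)TT^\top$ gives $\lambda_M\ge R^2/8$, that theorem is covered too.

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Differentiating the loss gives $\nabla L(\tau)=\frac12\int\psi\,T$ with $\psi=q(p-p_*)/(p+q)$. We have $|\psi|\le q+p_*$ and $\E_\theta\|T\|^2=\theta^2+2$, so $\|\nabla L\|\le\frac12(\sqrt2+\sqrt{R^2+2})\le R$.

Now let $u=\tau-\tau_*$ have norm at most $R/20$, and put $X=u^\top T$. From $p+q\ge2\sqrt{pq}$ and $p=p_*e^X$ we get $|\psi|\le\sqrt{p_*q}\,|\sinh(X/2)|$. Cauchy--Schwarz, with $\E_m\|T\|^2\le R^2$ and $\sinh^2(X/2)\le\cosh X$, yields
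\[
\|\nabla L(\tau)\|\le e^{-R^2/8}\,R\,\sqrt{\E_m\cosh X}.
\]
Under $P_m$, the variable $X$ is Gaussian. Its mean $\mu$ satisfies $|\mu|\le\|u\|\sqrt{R^2/4+1}\le3R^2/80$, and its variance is $\sigma^2\le R^2/400$. Hence $\E_m\cosh X=e^{\sigma^2/2}\cosh\mu\le e^{R^2/20}$, and the second bound follows.
\end{proof}

\section{Normalized gradient descent from a comparison of values}
\label{sec:ngd}

NGD on a loss $\ell$ with step size $\eta>0$ is the iteration $\tau_{t+1}=\tau_t-\eta\nabla\ell(\tau_t)/\|\nabla\ell(\tau_t)\|$. As in \citet{LRRR}, running it presupposes that $\ell$ is finite and differentiable at the points visited. For $\Lexp$ this is automatic when $Z$ is finite everywhere. The next lemma is classical, and we include its proof for completeness.

\begin{lemma}[Progress of NGD]\label{lem:ngd}
Let $\ell$ be convex, and suppose $\ell(\tau_*+v)<\ell(\tau_*+u)$ whenever $\|v\|\le\eta$ and $\|u\|>\delta$. Then NGD with step size $\eta$ satisfies $\|\tau_t-\tau_*\|\le\delta$ for some $t\le\|\tau_0-\tau_*\|^2/\eta^2$.
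\end{lemma}

\begin{proof}
Write $u_t=\tau_t-\tau_*$ and $g=\nabla\ell(\tau_t)$, and suppose $\|u_t\|>\delta$. For every $\|v\|\le\eta$, convexity gives
$g^\top(v-u_t)\le\ell(\tau_*+v)-\ell(\tau_t)<0$.
So $g\ne0$, and taking $v=\eta n$ with $n=g/\|g\|$ gives $n^\top u_t>\eta$. Therefore
\[
\|u_{t+1}\|^2=\|u_t\|^2-2\eta\,n^\top u_t+\eta^2<\|u_t\|^2-\eta^2.
\]
Starting from $t=0$, this can happen at most $\|u_0\|^2/\eta^2$ times in a row.
\end{proof}

\section{Analyzing eNCE: between two hyperbolic cosines}
\label{sec:ence}

The following lemma supplies the comparison that Lemma~\ref{lem:ngd} asks for.

\begin{lemma}[Two-sided bound on the eNCE loss]\label{lem:cosh}
Under Assumption~\ref{ass:fisher},
\begin{align*}
\Lexp(\tau_*+u)&\ge B\cosh\big(\sqrt{\lmin}\,\|u\|/2\big)&&\text{for all }u,\\
\Lexp(\tau_*+u)&\le B\cosh\big(\sqrt{\lmax}\,\|u\|/2\big)&&\text{for }\|u\|\le2r.
\end{align*}
\end{lemma}

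\begin{theorem}[Convergence of NGD on eNCE]\label{thm:main}
Suppose Assumption~\ref{ass:fisher} holds. Let $\delta>0$ and $0<\eta\le\min\{\delta/\sqrt\kappa,\,2r\}$. From any initialization $\tau_0$, NGD on $\Lexp$ with step size $\eta$ satisfies $\|\tau_t-\tau_*\|\le\delta$ for some $t\le\|\tau_0-\tau_*\|^2/\eta^2$.

In particular, if $r=1/(2\beta_Z)$ and $\delta\le1/\beta_Z$, then $\eta=\delta/\sqrt\kappa$ is allowed and gives
\[
t\le\frac{\lmax}{\lmin}\cdot\frac{\|\tau_0-\tau_*\|^2}{\delta^2}.
\]
\end{theorem}

\begin{proof}
If $\|v\|\le\eta$ and $\|u\|>\delta$, then $\|v\|\le2r$ and $\sqrt{\lmax}\,\|v\|<\sqrt{\lmin}\,\|u\|$. Lemma~\ref{lem:cosh} gives $\Lexp(\tau_*+v)<\Lexp(\tau_*+u)$, so Lemma~\ref{lem:ngd} applies.
\end{proof}

The theorem also covers the step size used by Liu et al., namely $\eta=\delta/(2e\kappa\sqrt{\kappa_*})$, where $\kappa_*\in[1,\kappa]$ is the condition number of $\E_m[TT^\top]$. For that choice $1/\eta^2\le4e^2\kappa^3/\delta^2$, which is their bound. Only the lemma remains to be proved.

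\begin{proof}[Proof of Lemma~\ref{lem:cosh}]
Fix a unit vector $w$, and put $Y=w^\top T$ and $f(s)=\E_m\cosh(sY)$. By~\eqref{eq:cosh}, $\Lexp(\tau_*+2sw)=Bf(s)$, so it suffices to bound $f(s)$ for $s\ge0$.

\emph{Lower bound.} The function $z\mapsto\cosh\sqrt z=\sum_kz^k/(2k)!$ is convex on $[0,\infty)$. By Jensen's inequality,
\[
f(s)\ge\cosh\big(s\sqrt{\E_mY^2}\big)\ge\cosh\big(s\sqrt{\lmin}\big).
\]

\emph{Upper bound.} Let $|s|\le r$. Reweighting $P_m$ by $e^{sY}$ and normalizing gives $P_{m+s\tilde w}$, where $\tilde w$ consists of the first $d$ coordinates of $w$. Assumption~\ref{ass:fisher} at this parameter gives
\[
\E_m[Y^2e^{sY}]\le\lmax\,\E_m[e^{sY}]<\infty.
\]
Averaging over $s$ and $-s$, we obtain
\[
f''(s)\le\lmax f(s).
\]
(The integrable function $(1+Y^2)\cosh(rY)$ justifies differentiating under the expectation.)
Let $c(s)=\cosh(s\sqrt{\lmax})$. The function $f'c-fc'$ vanishes at $0$ and has derivative $(f''-\lmax f)c\le0$. Hence $(f/c)'\le0$ on $[0,r]$. Since $f(0)=c(0)=1$, we conclude that $f\le c$ on $[0,r]$.
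\end{proof}

\section{Conclusion and Discussion}

Both halves of the analysis of \citet{LRRR} become short when written under the midpoint distribution. The separation of data from noise shows up as the scalar $B$, which slows gradient descent and cancels in NGD. For eNCE, what remains along each line through the optimum is the even part of a moment generating function, and the Fisher bounds control it directly.

We have not revisited their rate for NGD on the logistic loss. Our results also concern population gradients only. It would be interesting to know how many samples are needed before the empirical eNCE loss obeys a bound like Lemma~\ref{lem:cosh}.

\appendix

\section{Why a radius is needed in Assumption~\ref{ass:fisher}}
\label{app:radius}

This appendix is not used in any proof above. It justifies the reading of the original assumptions in Section~\ref{sec:setup}. If they are imposed on $\Theta$ alone, with no control on the room around $m$, then no bound in terms of $\omega,\beta_Z,\lmin,\lmax,\delta$ and $\|\tau_0-\tau_*\|$ can hold.

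\begin{proposition}
For every integer $N\ge1$ there are a one-parameter exponential family, an interval $\Theta$ and $\theta_*,\theta_q\in\Theta$ with the following properties. The three assumptions of Liu et al.\ hold on $\Theta$ with $\omega=\beta_Z=1$, $\lmin=1/2$ and $\lmax=2$. Yet for every step size $\eta>0$ there is a $\tau_0$ with $\|\tau_0-\tau_*\|=3$ from which NGD on $\Lexp$ has $\|\tau_t-\tau_*\|>1$ for all $t\le N$.
\end{proposition}

\begin{proof}
Let $M\ge3$. On $[0,1]$ with Lebesgue measure, let $\tilde T$ equal $M$ and $-M$ on two disjoint intervals of length $1/(2M^2)$, and $0$ elsewhere. Then $Z(\theta)=1+(\cosh(M\theta)-1)/M^2$. With $A=\log Z$,
\[
\E_\theta\tilde T=A'(\theta)=\frac{\sinh(M\theta)}{MZ(\theta)},
\qquad
\E_\theta\tilde T^2=\frac{\cosh(M\theta)}{Z(\theta)}.
\]
Take $\Theta=[-1/M,1/M]$ and $\theta_*=-\theta_q=1/(2M)$, so that $m=0$. On $\Theta$ we have $|A'|\le\sinh(1)/3<0.4$ and $1\le\E_\theta\tilde T^2\le\cosh1<1.6$. The eigenvalues of $\E_\theta[TT^\top]$ therefore lie in $[0.6,2]$, and the three assumptions hold.

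Write $u=\tau-\tau_*=(a,b)$. Since $Z$ is even, \eqref{eq:cosh} gives $\Lexp=BZ(a/2)\cosh(b/2)$. The gradient is thus a positive multiple of $(A'(a/2),\tanh(b/2))$. The function $A'$ is odd and increasing, and $A'(1/(8N))\to\infty$ as $M\to\infty$. We can therefore fix $M$ so large that the normalized gradient is within $1/(4N)$ of $(\operatorname{sign}a,0)$ whenever $|a|\ge1/(4N)$.

If $\eta\le1/N$, start from $u_0=(0,3)$. The first $N$ steps cover a distance of at most $1$.

If $\eta>4$, start from the same point. The iterates alternate between $(0,3)$ and $(0,3-\eta)$, both of norm greater than $1$.

If $1/N<\eta\le4$, start from $u_0=(\eta/2,b_0)$ with $b_0=\sqrt{9-\eta^2/4}$. We claim that for $t\le N$,
\[
\big\|u_t-\big((-1)^t\eta/2,\;b_0\big)\big\|\le\frac{t\eta}{4N}.
\]
Indeed, if this holds at $t<N$, then the first coordinate of $u_t$ has sign $(-1)^t$ and absolute value at least $\eta/4>1/(4N)$. The next step is then within $\eta/(4N)$ of $((-1)^{t+1}\eta,0)$, which gives the claim at $t+1$. Hence $\|u_t\|\ge3-\eta/4\ge2$ for all $t\le N$.
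\end{proof}

\end{document}
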